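# Irreversible Braess' Paradoxes in Coupled Power and Transportation Systems with Unequal Values of Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electric vehicles tie road traffic to electricity prices, so expanding either network can raise the cost of both. Existing theory for these Braess' paradoxes assumes that all drivers value time equally. We show that if values of time differ by any factor $h>1$, the paradox can be discontinuous and irreversible. An arbitrarily small upgrade of one line or road destroys the current equilibrium and leaves only a costlier one, which persists when the upgrade is withdrawn. Derivatives signal no paradox on either side of the jump. For linearized dispatch with convex, nonnegative cost and travel times of degree at most $p$, the worst-case jump in total cost is exactly the factor $h^p$ when several origin-destination pairs are allowed. Travel time and generation cost can each jump by an unbounded factor, even with one pair and three parallel roads. Screening one given line upgrade is NP-hard, even on parallel roads. Finally, for drivers with equal energy needs and a known distribution of values of time for each pair, we give a charging tariff whose equilibria are exactly those of a homogeneous population.

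## I. Introduction

Electrified transportation requires large investments in both roads and transmission lines. The effects of these investments cannot be judged separately. Drivers choose where to charge by weighing travel time against locational marginal prices (LMPs), and their choices move those prices.

Mou and Qin [1] showed that this loop produces new forms of Braess' paradox (BP): an expansion in either network may increase travel cost, generation cost, or their sum. They detect a BP from the sign of a derivative and integrate derivatives to evaluate a finite expansion. The basis for this approach is a convex program that describes the coupled equilibrium.

That program assumes that every driver converts time into money at the same rate. A delivery van and a weekend shopper do not. When prices are fixed, such differences leave the convex structure intact [8], so one might expect the same here. This paper asks: *If drivers value time differently, can a small expansion cause large and lasting harm? How large can the harm be, and can it be foreseen or prevented?*

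### A. Contributions and Paper Organization

We use the model of [1] with values of time in $[1,h]$ and travel times of degree at most $p$.

*1) Irreversible BP.* We identify a paradox that needs both price feedback and unequal values of time (Lemma 1). For every $h>1$, it can multiply travel time or generation cost by any factor, with one origin-destination (O-D) pair and three parallel roads (Theorem 1).

*2) Exact worst-case size.* When several O-D pairs are allowed, the supremum of the jump in total cost is exactly $h^p$, for line upgrades and for road upgrades (Theorem 2). With quartic travel times and values of time within a factor of two, this is $16$.

*3) Screening.* It is NP-hard to tell whether a given line upgrade is nearly harmless or admits an equilibrium with far larger travel time. This holds for every $h>1$, with one O-D pair, parallel roads, a meshed grid and many driver classes (Theorem 3).

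*4) Mitigation.* Suppose the distribution of values of time is known for each O-D pair. We turn any pricing policy for identical drivers into a tariff with the same equilibrium route flows for the actual drivers (Theorem 4).

Section II gives the model. Sections III–VI treat occurrence, size, screening and mitigation, and Section VII concludes. Longer proofs are in the appendices.

### B. Related Literature

*1) Classical and Coupled Braess' Paradoxes:* The paradox originates with Braess [2]. With affine travel times it raises cost by a factor of at most $4/3$ [3], and Milchtaich [4] characterized the topologies that admit it. Convex models of the coupled equilibrium appear in [5], [6], and [1] is the closest work to ours. Gairing et al. [7] exhibit a collapse of welfare after a small investment in a different setting, neighbourhood choice.

*2) Heterogeneous Drivers:* Multiple equilibria are known to arise under class-specific road costs [9], and under marginal-cost tolls with unequal values of time [10]. We determine what such multiplicity does to capacity expansion under LMPs. For mixed autonomous traffic, Lazar et al. [11] bound the price of anarchy by a constant multiple of $k^p$, where $k$ measures the asymmetry between vehicles. Our upper bound uses the same variational-inequality method [12], but combines the inequalities of two equilibria to obtain an exact value.

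*3) Complexity and Pricing:* Equilibrium computation is PPAD-hard for class-specific affine costs [13] and for general nonseparable costs on parallel links [14]. In our model all classes see the same times and the same prices, and the prices come from convex dispatch. Fixed tolls that induce a prescribed flow among heterogeneous drivers are constructed in [16], [17]. Our tariff must instead follow prices that respond to traffic. Its form borrows from the payment formula of Myerson [18].

## II. Model

**Notation:** We write $(a)_+=\max\{a,0\}$.

### A. Coupled System Model

*1) Power Network Model:* The grid obeys linearized (DC) power flow, with shift factor matrix $\mathbf H$, line limits $\bar{\mathbf f}>\mathbf 0$ and base loads $\mathbf d^0$. Some buses have generators.

*2) Transportation Network Model:* A road $\ell$ carrying flow $y_\ell$ has travel time
$$\tau_\ell=\alpha_\ell\, y_\ell^{\,p_\ell}+\beta_\ell,\qquad \alpha_\ell,\beta_\ell\ge0,\quad 1\le p_\ell\le p .$$
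Each O-D pair has finitely many routes, and its destinations may be substitutable, as in [1]. A route $r$ is a path together with one charger. Its time $\tau_r$ is the sum of its road times.

*3) Traveler Choices:* There are finitely many classes of nonatomic drivers. Class $i$ has an O-D pair, a mass $m_i>0$ and a *value of time* $\theta_i\in[1,h]$. Every driver buys one unit of energy. A *travel pattern* $\mathbf x$ distributes each class over the routes of its pair, and induces charging loads $\mathbf d$ at the buses. If $\lambda_r$ is the price at the charger of route $r$, a driver of class $i$ on that route incurs the cost
$$\theta_i\tau_r+\lambda_r .$$
The case $h=p=1$ is the model of [1], including its extension to several O-D pairs.

### B. Economic Dispatch for the Power Network

The dispatch cost is
$$P(\mathbf d)=\min_{\mathbf g}\Big\{\tfrac12\mathbf g^\top\mathbf Q\mathbf g+\boldsymbol\mu^\top\mathbf g:\ \mathbf 1^\top(\mathbf g-\mathbf d^0-\mathbf d)=0,\ |\mathbf H(\mathbf g-\mathbf d^0-\mathbf d)|\le\bar{\mathbf f}\Big\}.$$
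Here $\mathbf Q\succeq0$ is diagonal, and $\mathbf g$ vanishes at buses without a generator. We assume throughout that $P$ is finite and nonnegative for every travel pattern.

The LMPs $\boldsymbol\lambda$ are optimal multipliers of the bus balance constraints. They form a subgradient of the convex function $P$:
$$\boldsymbol\lambda^\top(\mathbf d'-\mathbf d)\le P(\mathbf d')-P(\mathbf d).\tag{1}$$

### C. Generalized User Equilibrium

**Definition 1** (GUE). A travel pattern is a *generalized user equilibrium* (GUE) if, for some LMPs at its loads, every driver uses a cheapest route. It is *strict* if each class has exactly one cheapest route.

In all our examples the charging prices are continuous functions of the loads. A strict GUE is then stable: after a small disturbance of traffic, every driver still prefers the original route.

### D. Braess' Paradoxes

We consider total travel time, generation cost, and total cost in money:
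$$\Phi_{\rm T}=\sum_{i,r}x_{ir}\tau_r,\qquad \Phi_{\rm P}=P(\mathbf d),\qquad \Phi_{\rm C}=\sum_{i,r}\theta_ix_{ir}\tau_r+P(\mathbf d).$$
An *upgrade* is a family of systems indexed by $t$ in an open interval around $0$. In a *line upgrade*, one line limit increases affinely with $t$. In a *road upgrade*, one coefficient $\alpha_\ell$ decreases affinely with $t$.

**Definition 2** (Irreversible BP). An upgrade has an *irreversible BP of size* $R>1$ *for* $\Phi_s$ if there are travel patterns $\mathbf x^{\rm old}$ and $\mathbf x^{\rm new}$ such that:

- (a) $\mathbf x^{\rm old}$ is a GUE for $t\le0$, and is strict for $t<0$;
- (b) $\mathbf x^{\rm new}$ is a strict GUE for all $t$, and is the only GUE for $t>0$;
- (c) at $t=0$, $\Phi_s(\mathbf x^{\rm new})=R\,\Phi_s(\mathbf x^{\rm old})>0$.

A system at $\mathbf x^{\rm old}$ must leave it as soon as $t>0$. Once at $\mathbf x^{\rm new}$, it stays there even if $t$ is lowered again.

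Traffic is constant on each side of $t=0$, so all three costs are nonincreasing in $t$ on each side. The derivative test of [1] therefore reports no paradox for this upgrade at any $t\ne0$, and integrating the derivative misses the jump.

**Lemma 1** (Both Ingredients Are Needed). If all classes have the same value of time, or if charging prices are constants, then a strict GUE is the only GUE. In either case no irreversible BP occurs.

*Proof.* Let $\mathbf x$ be a strict GUE and $\mathbf x'\ne\mathbf x$ another GUE, with class loads $\mathbf d_i$ and $\mathbf d_i'$. At each equilibrium, class $i$ pays no more for its own routes than for the routes it uses in the other. Add these two inequalities, divide by $\theta_i$ and sum over $i$. Strictness gives
$$\sum_\ell(\tau_\ell-\tau'_\ell)(y_\ell-y'_\ell)+\sum_i\theta_i^{-1}(\boldsymbol\lambda-\boldsymbol\lambda')^\top(\mathbf d_i-\mathbf d_i')<0 .$$
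The first sum is nonnegative. The second is zero for constant prices, and is nonnegative by (1) when the $\theta_i$ are equal. This is a contradiction. ∎

## III. Occurrence of Irreversible Braess' Paradoxes

### A. A 3-Route 3-Bus Example

We first illustrate the mechanism with a finite improvement of one road.

Three buses form a triangle with equal reactances. Bus 2 generates for free, bus 3 generates $g$ at cost $3g^2$, and bus 1 has no generator. Line $(2,3)$ has limit $2/3$, and the other lines never bind. The flow on line $(2,3)$ is $\frac13d_1+\frac23(d_3-g)$. Hence
$$g=(d_1/2+d_3-1)_+,\qquad\boldsymbol\lambda=(3g,\,0,\,6g).$$

Road $j$ leads to a charger at bus $j$. The three travel times are $0.4$, $d_2$ and $\beta$. Class 1 has mass $3$ and value of time $1$, and chooses between roads 1 and 2. Class 2 has mass $2$ and value of time $4$, and chooses between roads 2 and 3.

In the *old* pattern, classes 1 and 2 use roads 1 and 2 respectively. In the *new* pattern they use roads 2 and 3.

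**Proposition 1** (3-Route 3-Bus System). For $\beta=1.3$, both patterns are strict GUEs. For $\beta=1.1$, the new pattern is the only GUE.

*Proof.* Let $v_i$ be the mass of class $i$ on its new road. Then $d_2=2+v_1-v_2$ and $g=(\frac12-\frac12v_1+v_2)_+$. The savings from using the new roads are
$$I_1=0.4+3g-d_2,\qquad I_2=4d_2-4\beta-6g .$$
They equal $(-0.1,\,5-4\beta)$ in the old pattern and $(0.4,\,6-4\beta)$ in the new one. This proves the first claim.

For $\beta=1.1$ we have $2.5I_1+I_2\ge 4.75+0.75v_1-4\beta>0$ everywhere. So in any GUE, one class has moved entirely. Each $I_i$ is nonincreasing in $v_i$ and positive in the new pattern, so the other class has moved entirely too. ∎

| State | $\Phi_{\rm T}$ | $\Phi_{\rm P}$ | $\Phi_{\rm C}$ | Class 1 driver's cost | Class 2 driver's cost |
|---|---|---|---|---|---|
| Before ($\beta=1.3$, old) | 5.2 | 0.75 | 17.95 | 1.9 | 8 |
| Improved ($\beta=1.1$, new) | 11.2 | 3 | 20.8 | 3 | 10.4 |
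| Withdrawn ($\beta=1.3$, new) | 11.6 | 3 | 22.4 | 3 | 11.2 |

The improved road attracts some class 2 drivers to bus 3. This loads the congested line, raises the price at bus 1, and pushes class 1 onto road 2. Load at bus 3 stresses the line twice as much as load at bus 1, so more drivers enter road 2 than left it. The added delay matters most to class 2, which leaves in still greater numbers.

### B. One O-D Pair and Nearly Equal Values of Time

Neither separate origins nor a large spread in values of time is needed.

**Theorem 1** (Unbounded Jumps on Parallel Roads). Let $h>1$, $R>1$ and $s\in\{{\rm T},{\rm P}\}$. There is a system with one O-D pair, three parallel roads with affine travel times, and two classes with values of time $1$ and $h$, in which a line upgrade has an irreversible BP of size at least $R$ for $\Phi_s$.

The proof is in Appendix B.

## IV. Worst-Case Size

In Theorem 1, most of the increase in one system's cost is offset by a decrease in the other's. The next theorem determines the worst case for the total.

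**Theorem 2** (Exact Size of Irreversible BPs). Fix $h>1$ and $p\ge1$, and allow any number of O-D pairs.

- (a) Any two GUEs of the same system satisfy $\Phi_{\rm C}(\mathbf x)\le h^p\,\Phi_{\rm C}(\mathbf x')$.
- (b) For line upgrades, and also for road upgrades, the supremum of the sizes of irreversible BPs is
$$h^p\ \text{ for }\Phi_{\rm C},\qquad\infty\ \text{ for }\Phi_{\rm T},\qquad\infty\ \text{ for }\Phi_{\rm P}.$$
- (c) The value $h^p$ is approached by systems with two values of time and at most three O-D pairs, in which $\Phi_{\rm T}$, $\Phi_{\rm P}$ and every driver's cost all jump upward together.

*Proof sketch.* In the extreme case, one unit of drivers with value of time $h$ is displaced from a road by $h$ units with value of time $1$. The monetary weight of the traffic is unchanged, while its delay grows by the factor $h^p$. Appendix B builds a grid that makes both states equilibria at negligible generation cost. Appendix C proves (a). ∎

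**Remark 1** (Small and Large Expansions). When $h^p\ge p+1$, the proof of (a) does not use that $\mathbf x'$ is an equilibrium. Taking $\mathbf x'$ to be the pattern before an expansion shows that no expansion of any set of roads and lines raises $\Phi_{\rm C}$ by more than the factor $h^p$. In this range, an arbitrarily small upgrade can be as harmful as the worst finite one.

## V. Screening

Since derivatives can miss the paradox, a planner might instead examine all equilibria after a proposed upgrade. With a common value of time, convex programming does this. With unequal values it is intractable.

**Theorem 3** (Hardness of Screening). Fix a rational $h>1$. Consider systems with one O-D pair, parallel roads with affine travel times, an arbitrary grid, and any number of classes with values of time in $[1,h]$.

- (a) We are given $R\ge2$, a system with a unique GUE of travel time $\Phi^0_{\rm T}$, and a proposed increase of one line limit. It is NP-hard to distinguish the following two cases:
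  - after the increase, every GUE has $\Phi_{\rm T}\le(1+1/R)\Phi_{\rm T}^0$;
  - after the increase, some GUE has $\Phi_{\rm T}\ge R\,\Phi_{\rm T}^0$.
- (b) Computing a GUE is PPAD-hard.

*Proof sketch.* Classes are paired, and each pair shares one congested road. One class of the pair stays indifferent between two routes, and so converts a price signal from the grid into delay. Its partner values that delay slightly differently, and is left with an incentive proportional to the signal. The signal can be any affine function of the partner classes' choices, which lets the system simulate a circuit. Appendix D gives the details. ∎

## VI. Mitigation

Let $\boldsymbol\Pi$ be a pricing policy that assigns a price to each route as a function of the total route flows and the LMPs. LMP pricing and the system-optimal policies of [1] are examples. Fix a reference value of time $\bar\theta>0$, and call $\sigma_r=\Pi_r/\bar\theta$ the *signal* of route $r$. Drivers with value of time $\bar\theta$ minimize $\tau_r+\sigma_r$.

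We charge each increment of the signal at the value of time of the driver who is marginal there. Given the current route flows, do the following for each O-D pair.

1. Let $\sigma^1<\dots<\sigma^K$ be the distinct signals of its used routes. Let $T^k$ be the least travel time among used routes with signal $\sigma^k$.
2. List its drivers in increasing order of value of time. For $k<K$, cut the list at the total flow on routes with signal at most $\sigma^k$. Let $\theta_k^-$ and $\theta_k^+$ be the values of time just before and just after the cut.
3. Set $s_k=\theta_k^+$ if $T^k+\sigma^k<T^{k+1}+\sigma^{k+1}$, and $s_k=\theta_k^-$ otherwise. Let $s_0$ and $s_K$ be the smallest and largest values of time in the pair.
4. Let $\varphi$ be continuous with slope $s_k$ between $\sigma^k$ and $\sigma^{k+1}$, where $\sigma^0=-\infty$ and $\sigma^{K+1}=\infty$. Charge $\varphi(\sigma_r)$ on route $r$.

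We call this the *rank-corrected tariff*. The additive constant in $\varphi$ is free, so any revenue target can be met. No individual's value of time has to be observed. With one O-D pair and LMP signals, the tariff is an ordinary posted price at each charger.

**Theorem 4** (Restoring the Homogeneous Equilibria). Total route flows and LMPs arise from an equilibrium under the rank-corrected tariff if and only if they form an equilibrium under $\boldsymbol\Pi$ for drivers who all have value of time $\bar\theta$.

**Corollary 1** (No Jumps). Let $\boldsymbol\Pi$ be LMP pricing, and suppose $\alpha_\ell>0$ for every road. Under the rank-corrected tariff an equilibrium exists, and all equilibria have the same $\Phi_{\rm T}$ and $\Phi_{\rm P}$. These values are continuous along every upgrade.

Both results are proved in Appendix E. The tariff does not claim to minimize $\Phi_{\rm C}$, and the continuous paradoxes of [1] can still occur under it. It makes the results of [1] on travel time and generation cost apply to heterogeneous drivers.

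## VII. Conclusion

Unequal values of time allow Braess' paradoxes in coupled systems that are discontinuous, irreversible and invisible to derivatives. We determined their worst-case size, showed that screening an upgrade is NP-hard, and gave a tariff that restores the homogeneous equilibria.

The negative results concern worst cases. Apart from the triangle of Section III-A, our grids are built for the purpose and contain lines that always operate at their limits. Two questions remain open: how often these paradoxes occur in real systems, and the exact worst-case jump of $\Phi_{\rm C}$ for a single O-D pair.

## References

[1] M. Mou and J. Qin, "Braess' paradoxes in coupled power and transportation systems," arXiv:2512.12197, 2025.

[2] D. Braess, "Über ein Paradoxon aus der Verkehrsplanung," *Unternehmensforschung*, vol. 12, 1968.

[3] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *J. ACM*, vol. 49, 2002.

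[4] I. Milchtaich, "Network topology and the efficiency of equilibrium," *Games Econ. Behav.*, vol. 57, 2006.

[5] F. He, Y. Yin, and J. Zhou, "Integrated pricing of roads and electricity enabled by wireless power transfer," *Transp. Res. C*, vol. 34, 2013.

[6] M. Alizadeh et al., "Optimal pricing to manage electric vehicles in coupled power and transportation networks," *IEEE Trans. Control Netw. Syst.*, vol. 4, 2017.

[7] M. Gairing, A. Vetta, and Z. Zhao, "Cities at play: Improving equilibria in urban neighbourhood games," arXiv:2601.08642, 2026.

[8] H. Yang and H.-J. Huang, "The multi-class, multi-criteria traffic network equilibrium and systems optimum problem," *Transp. Res. B*, vol. 38, 2004.

[9] I. Milchtaich, "Topological conditions for uniqueness of equilibrium in networks," *Math. Oper. Res.*, vol. 30, 2005.

[10] L. Engelson and P. O. Lindberg, "Congestion pricing of road networks with users having different time values," in *Mathematical and Computational Models for Congestion Charging*, Springer, 2006.

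[11] D. A. Lazar, S. Coogan, and R. Pedarsani, "Routing for traffic networks with mixed autonomy," arXiv:1809.01283.

[12] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, "A geometric approach to the price of anarchy in nonatomic congestion games," *Games Econ. Behav.*, vol. 64, 2008.

[13] M. Klimm and P. Warode, "Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians," arXiv:1811.08354.

[14] S. M. Griesbach, T. Harks, M. Klimm, M. Markl, and P. Warode, "Carbon pricing in traffic networks," arXiv:2508.09280, 2025.

[15] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," arXiv:2209.15149.

[16] R. Cole, Y. Dodis, and T. Roughgarden, "Pricing network edges for heterogeneous selfish users," in *Proc. STOC*, 2003.

[17] L. Fleischer, K. Jain, and M. Mahdian, "Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games," in *Proc. FOCS*, 2004.

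[18] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, 1981.

## Appendices

### A. Two Building Blocks

**Lemma 2** (Grid Realization). Let $\mathbf a,\mathbf w_1,\dots,\mathbf w_J\in\mathbb R^n_{\ge0}$ and $Q_1,\dots,Q_J>0$. Let $b_1,\dots,b_J$ range over a bounded set. There is a grid with $n$ charger buses such that, near the loads of every travel pattern,
$$P(\mathbf d)=\mathbf a^\top\mathbf d+\sum_{j=1}^J\frac{Q_j}2\big(\mathbf w_j^\top\mathbf d-b_j\big)_+^2 .$$
The charging prices are therefore $\nabla P(\mathbf d)$. Increasing $b_j$ is an upgrade of one line. For rational data the grid has polynomial size.

*Proof.* Put $\mathbf w_0=\mathbf a$ and $b_0=0$. Choose $\xi>0$ so that $\xi|b_j|<1$ for all $j$, and $\xi\sum_{j=0}^Jw_{jc}<1$ for every charger bus $c$. Start with a hub bus that generates for free. For each $j=0,\dots,J$, add three buses:

- a bus $G_j$ with generation cost $Q_jg^2/(2\xi^2)$ if $j\ge1$, or $g/\xi$ if $j=0$;
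- a bus with base load $2$ and no generator, joined to the hub and to $G_j$ by two identical lines of limit $1$;
- a bus that generates for free, joined only to $G_j$ by a *feeder* of limit $1+\xi b_j$.

Charger buses have no generators. Join charger bus $c$ to $G_j$ with susceptance $\xi w_{jc}$ when this is positive, and to the hub with susceptance $1-\xi\sum_jw_{jc}$. Give these lines limits larger than the total charging demand.

Each base load of $2$ forces both of its lines to carry exactly $1$. Thus every $G_j$ has the same voltage angle as the hub, and charger bus $c$ draws exactly $\xi w_{jc}d_c$ from $G_j$.

The output of $G_j$ is therefore $1+\xi\mathbf w_j^\top\mathbf d$ minus its feeder flow. Feeder flows can be chosen independently within their limits. The optimal outputs are $\xi(\mathbf w_j^\top\mathbf d-b_j)_+$ for $j\ge1$ and $\xi\mathbf a^\top\mathbf d$ for $j=0$. Summing their costs gives the formula. ∎

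**Lemma 3** (Tipping). Suppose that two classes each have an old and a new route, and let $v_i\in[0,m_i]$ be the mass of class $i$ on its new route. Suppose its saving from the new route is
$$I_i=I_i^0(\mathbf v)+\gamma_i\big(t-\varepsilon_t(v_1+v_2)\big),\qquad\gamma_i>0,$$
and that for some $c,\kappa>0$:

- (i) $I^0_1(\mathbf 0)=I^0_2(\mathbf 0)=0$;
- (ii) $cI_1^0+I_2^0\ge\kappa(v_1+v_2)$ everywhere;
- (iii) $I_1^0\ge\kappa$ when $v_2=m_2$, and $I_2^0\ge\kappa$ when $v_1=m_1$.

Then there is $\bar\varepsilon>0$, depending only on $c,\kappa,\gamma_i,m_i$, such that the following holds. If $|t|\le\bar\varepsilon$ and $0\le\varepsilon_t\le\bar\varepsilon$ throughout the upgrade, then $\mathbf v=\mathbf 0$ and $\mathbf v=(m_1,m_2)$ satisfy parts (a) and (b) of Definition 2.

*Proof.* Choose $\bar\varepsilon$ with $(c\gamma_1+\gamma_2)\bar\varepsilon\le\kappa$ and $\gamma_i\bar\varepsilon(1+m_1+m_2)<\kappa$ for $i=1,2$.

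At $\mathbf v=\mathbf 0$ we have $I_i=\gamma_it$, which gives (a). By (iii), once either class has moved entirely, the other strictly prefers its new route. In particular, $(m_1,m_2)$ is a strict GUE.

For $t>0$, (ii) gives $cI_1+I_2>0$ everywhere. In any GUE one class has therefore moved entirely, and hence so has the other. ∎

### B. Proofs of the Lower Bounds

We prove the lower bounds in Theorem 2 first and then adapt the construction to Theorem 1.

**Step 1: The basic system.** Fix $1<m<k<h$, and put
$$\omega=\sqrt{h/k},\qquad Q=\frac{\omega(m^p-1)}{k-m}.$$
Road $j\in\{1,2,3\}$ leads to charger $j$. The travel times are $\beta_1$, $d_2^{\,p}$ and $\beta_3$.

Class 1 has mass $m$, value of time $1$, old road 1 and new road 2. Class 2 has mass $1$, value of time $h$, old road 2 and new road 3. Thus $\mathbf d=(m-v_1,\ 1+v_1-v_2,\ v_2)$.

By Lemma 2, we may include in $P$ the term
$$\tfrac Q2\,(d_1+kd_3-m+1/Q)_+^2 .\tag{2}$$
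It contributes the prices $(\eta,0,k\eta)$, where $\eta=(1+Q(kv_2-v_1))_+$. Define
$$I_1^0=(\eta-1)-(d_2^{\,p}-1),\qquad I_2^0=h(d_2^{\,p}-1)-k(\eta-1).\tag{3}$$

Condition (i) of Lemma 3 is immediate. For (ii), choose $c\in(k,h)$ with $(h-c)p=m(c-k)Q$. Since $d_2^{\,p}-1\ge p(v_1-v_2)$ and $\eta-1\ge Q(kv_2-v_1)$,
$$cI_1^0+I_2^0=(h-c)(d_2^{\,p}-1)+(c-k)(\eta-1)\ge(c-k)Q\big[(m-1)v_1+(k-m)v_2\big].$$
For (iii), each $I_i^0$ is nonincreasing in $v_i$, and at $\mathbf v=(m,1)$,
$$I_1^0=(\omega-1)(m^p-1)>0,\qquad I_2^0=(h-k\omega)(m^p-1)>0 .$$
So (ii) and (iii) hold for small $\kappa$.

**Step 2: The upgrade.** Let $\varepsilon>0$ be small, and let $|t|<\varepsilon$.

*Line upgrade.* Add $\frac\varepsilon2(d_2+2d_3-t/\varepsilon)_+^2$ to $P$. This contributes the prices $(0,\zeta,2\zeta)$, where $\zeta=\varepsilon(1+v_1+v_2)-t$. Set $\beta_1=\varepsilon$ and $h\beta_3=h-k-\varepsilon$. The savings are
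$$I_1=(\beta_1+\eta)-(d_2^{\,p}+\zeta),\qquad I_2=(hd_2^{\,p}+\zeta)-(h\beta_3+k\eta+2\zeta).$$
They have the form in Lemma 3, with $\gamma_1=\gamma_2=1$ and $\varepsilon_t=\varepsilon$.

*Road upgrade.* Instead, insert a common road $e$ with time $(\varepsilon-t)y_e$ at the start of both new routes. Add a third class of mass $1$ and value of time $1$, whose only route passes through $e$ to a separate charger with price zero. The extra path this opens for class 2, through $e$ and road 2, is strictly dominated.

The time on $e$ is $(\varepsilon-t)(1+v_1+v_2)$. Set $\beta_1=\varepsilon$ and $h\beta_3=h-k-h\varepsilon$. The savings again have the form in Lemma 3, now with $\gamma_1=1$, $\gamma_2=h$ and $\varepsilon_t=\varepsilon-t$.

In both cases $I^0$ does not depend on $\varepsilon$, so Lemma 3 applies for small $\varepsilon$.

**Step 3: The size of the jump.** At $t=0$, up to terms that vanish with $\varepsilon$, the costs are as follows. Here $\eta^*=1+\omega(m^p-1)>1$.

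| | Old | New |
|---|---|---|
| Class 1 driver's cost | $1$ | $m^p$ |
| Class 2 driver's cost | $h$ | $h+k(\eta^*-1)$ |
| $\Phi_{\rm T}$ | $1$ | at least $m^{p+1}$ |
| $\Phi_{\rm P}$ | $1/(2Q)$ | $(\eta^*)^2/(2Q)$ |
| $\Phi_{\rm C}$ | $h+1/(2Q)$ | at least $m^{p+1}$ |

The third class, when present, also loses, because traffic on $e$ grows.

Let $\varepsilon\to0$, then $m\uparrow k$ (so that $Q\to\infty$), and then $k\uparrow h$. The lower bound $m^{p+1}/(h+1/(2Q))$ on the size for $\Phi_{\rm C}$ tends to $h^p$. Together with part (a), this proves Theorem 2(c) and the value $h^p$ in (b).

Two modifications leave both savings unchanged:

- Add $\Gamma$ to the time of road 3, and add $h\Gamma(d_1+d_2)$ to $P$. The old $\Phi_{\rm T}$ is unchanged, and the new one is at least $\Gamma$.
- Add $\Gamma$ to the times of roads 1 and 2, and add $h\Gamma d_3$ to $P$. The old $\Phi_{\rm P}$ is unchanged, and the new one is at least $h\Gamma$.

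Letting $\Gamma\to\infty$ gives the two infinite values in (b). ∎

**Proof of Theorem 1.** Take the line upgrade above with $p=1$. Add $(\Gamma_1+\Gamma_2,\ \Gamma_2,\ 0)$ to the three road times, and add $\mathbf a^\top\mathbf d$ to $P$, where
$$\mathbf a=(0,\ \Gamma_1,\ \Gamma_1+h\Gamma_2).$$
The savings are unchanged.

Now give both classes the same origin and all three roads. For class 1, road 3 costs $(h-1)\Gamma_2+O(1)$ more than road 2. For class 2, road 1 costs $(h-1)\Gamma_1+O(1)$ more than road 2. The $O(1)$ terms are bounded over all travel patterns, independently of $\Gamma_1$ and $\Gamma_2$. For large $\Gamma_1,\Gamma_2$ the added options are strictly dominated, so the GUEs are unchanged.

The old $\Phi_{\rm P}$ is $\Gamma_1+O(1)$, and the new one is at least $h\Gamma_2$. Letting $\Gamma_2\to\infty$ proves the case $s={\rm P}$.

For $s={\rm T}$ we reverse the direction of the jump. Keep $p=1$ and $\mathbf a$, and use
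$$P=\mathbf a^\top\mathbf d+\tfrac Q2(d_1+kd_3)_+^2+\tfrac\varepsilon2(2d_1+d_2-t/\varepsilon)_+^2 .$$
Let the road times be $\Gamma_1+\Gamma_2+c_1$, $\ \Gamma_2+c_2+d_2$ and $0$. For large $\Gamma_1,\Gamma_2$ the same options are dominated.

Class 1 now moves from road 2 to road 1, and class 2 from road 3 to road 2. So $\mathbf d=(v_1,\ m-v_1+v_2,\ 1-v_2)$. Choose $c_1,c_2$ so that both savings vanish at $\mathbf v=\mathbf 0$, $t=0$. These constants do not depend on $\Gamma_1,\Gamma_2$. Then $I_i=I_i^0+t-\varepsilon(v_1+v_2)$, where
$$I_1^0=Q(kv_2-v_1)-(v_1-v_2),\qquad I_2^0=h(v_1-v_2)-kQ(kv_2-v_1).$$
These are the functions of $\mathbf v$ in (3), with $p=1$ and without the positive part. The checks in Step 1 apply unchanged, so Lemma 3 applies.

The old $\Phi_{\rm T}$ is $m\Gamma_2+O(1)$, and the new one is at least $m\Gamma_1-O(1)$. Let $\Gamma_1\to\infty$. ∎

### C. Proof of Theorem 2(a)

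Let $\mathbf x,\mathbf x'$ be GUEs, and write $R=h^p$. Primes denote quantities at $\mathbf x'$. Let $Y_\ell$ be the flow on road $\ell$ with each driver weighted by their value of time. Then $y_\ell\le Y_\ell\le hy_\ell$, and $\Phi_{\rm C}=\sum_\ell\tau_\ell Y_\ell+P$.

At $\mathbf x$, no class gains by switching to its routes in $\mathbf x'$, and conversely. With (1), this gives
$$\sum_\ell\tau_\ell(Y_\ell-Y'_\ell)+P-P'\le0,\qquad\sum_\ell\tau'_\ell(Y'_\ell-Y_\ell)+P'-P\le0 .$$
Take $\gamma,\nu\ge0$ with $1\le\gamma-\nu\le R$. From $\Phi_{\rm C}-R\Phi'_{\rm C}$, subtract $\gamma$ times the first left side and $\nu$ times the second. We obtain
$$\Phi_{\rm C}-R\Phi'_{\rm C}\le\sum_\ell\Psi_\ell-(\gamma-\nu-1)P-(R-\gamma+\nu)P'\le\sum_\ell\Psi_\ell,$$
where, dropping the index $\ell$,
$$\Psi=Y\big(\nu\tau'-(\gamma-1)\tau\big)+Y'\big(\gamma\tau-(\nu+R)\tau'\big).$$
It suffices to choose $\gamma,\nu$ so that $\Psi\le0$ on every road.

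Travel times are nondecreasing and satisfy $\tau(uy)\le u^p\tau(y)$ for $u\ge1$. Hence $(\tau,\tau')$ is a nonnegative combination of $(1,1)$ and $(y^p,y'^p)$. As $\Psi$ is linear in $(\tau,\tau')$, we check these two pairs.

For $(1,1)$,
$$\Psi=-(\gamma-\nu-1)Y-(R-\gamma+\nu)Y'\le0 .$$
For $(y^p,y'^p)$ with $y'=0$, we have $\Psi=-(\gamma-1)Yy^p\le0$. Otherwise, rescale so that $y'=1$ and $y=u$. Then $u\le Y\le hu$ and $1\le Y'\le h$.

**Case 1: $R\ge p+1$.** Take $\gamma=p+1$ and $\nu=0$, so that
$$\Psi=-pYu^p+Y'\big((p+1)u^p-R\big).$$
If the bracket is nonpositive, we are done. Otherwise, Young's inequality gives
$$\Psi\le-pu^{p+1}+(p+1)hu^p-h^{p+1}\le0 .$$

**Case 2: $R<p+1$.** Take $\gamma=pR/(R-1)>p+1$ and $\nu=\gamma-R$. Then
$$\Psi=YA+\gamma Y'(u^p-1),\qquad A=\nu-(\gamma-1)u^p=(\gamma-1)(1-u^p)-(R-1).$$

*Suppose $u\ge1$.* Then $A<0$, so $\Psi\le-\chi(u)$, where
$$\chi(u)=(\gamma-1)u^{p+1}-\gamma hu^p-\nu u+\gamma h .$$
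Substitution gives $\chi(1)=R-1>0$, $\ \chi(h)=0$ and $\chi'(h)=\gamma(R-1)-pR=0$. Also,
$$\chi''(u)=pu^{p-2}\big[(p+1)(\gamma-1)u-(p-1)\gamma h\big].$$
The bracket vanishes at a point $u_0$, and $u_0<h$ because $2\gamma>p+1$.

On $[u_0,\infty)$, the function $\chi$ is convex with a double zero at $h$, so it is nonnegative. If $u_0>1$, then $\chi$ is concave on $[1,u_0]$ and nonnegative at both ends. Hence $\chi\ge0$ on $[1,\infty)$.

*Suppose $u<1$.* If $A\le0$, both terms of $\Psi$ are nonpositive. Otherwise put $w=hu$. Using $Y\le w$ and $Y'\ge1$,
$$\Psi\le wA-\gamma(1-u^p)\le\gamma(w-1)(1-u^p)-w(R-1).$$
This is nonpositive if $w\le1$. If $1<w<h$, then $u^p>1/R$, so $\gamma(1-u^p)\le p$. Bernoulli's inequality now gives
$$\Psi\le p(h-1)-(h^p-1)\le0 .\qquad∎$$

### D. Proof of Theorem 3

**Lemma 4** (Simulation). Let $\mathbf F(\mathbf z,t)=\mathbf S\mathbf z+\mathbf q+t\mathbf e_n$ be a rational affine map on $[0,1]^n\times[0,1]$, where $\mathbf e_n$ is the last unit vector. Let $0<\varepsilon\le\frac14$ be rational.

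One can construct in polynomial time a system as in Theorem 3, with one line limit increasing in $t$, that has the following properties. There is a map $\tilde{\mathbf F}$ with $|\tilde F_j-F_j|\le\frac18$ such that, for each $t$, the GUEs correspond bijectively to the points $\mathbf z\in[0,1]^n$ satisfying
$$\tilde F_j>0\Rightarrow z_j=0,\qquad\tilde F_j<0\Rightarrow z_j=1 .\tag{4}$$
The $z_j$ are entries of the travel pattern. For a constant $\Gamma_1>0$, every GUE satisfies
$$z_1+\varepsilon-\varepsilon^2\le\Phi_{\rm T}/\Gamma_1\le z_1+\varepsilon+2\varepsilon^2 .\tag{5}$$

*Proof.* **Roads and classes.** Use parallel roads $0,\dots,2n$, each with its own charger, so road $r$ carries flow $d_r$. Put $\Delta=(h-1)/(2n)$. Class $i=1,\dots,2n$ has value of time $\theta_i=1+i\Delta$. Its mass is $1+2\varepsilon$ for odd $i$, and $1$ for even $i$.

For large numbers $\Gamma_i\ge2$ chosen below, define
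$$T_r=\sum_{i>r}\Gamma_i,\qquad L_r=\sum_{i\le r}\theta_i\Gamma_i,\qquad u_j=d_{2j-1}-1-\varepsilon .$$
An even road $r$ has constant time $T_r$. Road $2j-1$ has time $T_{2j-1}+u_j$.

**Grid.** Let $M\ge1$ bound every $|S_{lj}|$ and every $|F_j|$ on its domain. Put
$$\delta=\min\Big\{\frac{\varepsilon^2}{M},\ \frac{\Delta}{16h^2nM^2}\Big\}.$$
Define the following affine functions of $\mathbf d$:
$$z_j=1+\sum_{i>2j}m_i-\sum_{r\ge2j}d_r,\qquad\psi_j=u_j-\delta(1+\theta_{2j-1})F_j(\mathbf z,t).$$
We claim that some grid produces the prices
$$\boldsymbol\lambda=\mathbf L+\sum_j\psi_j\nabla\psi_j+(\text{a multiple of }\mathbf 1).\tag{6}$$

Apply Lemma 2 with $Q_j=1$ and $\mathbf w_j=\nabla\psi_j+C\mathbf 1\ge\mathbf 0$. The total load is fixed. We may therefore choose $b_j$ so that $\mathbf w_j^\top\mathbf d-b_j=\psi_j+C'>0$ for every travel pattern and every $t$. Take $\mathbf a=\mathbf L-C'\sum_j\nabla\psi_j+C''\mathbf 1\ge\mathbf 0$. Here $C,C',C''$ are sufficiently large constants.

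This gives (6). Only $b_n$ depends on $t$, and it increases with $t$.

**Each class uses two roads.** Apart from a term common to all roads, class $i$ pays $\theta_iT_r+L_r$ on road $r$, plus a term whose absolute value is at most some $B$ independent of the $\Gamma$'s. From road $r-1$ to road $r$, the quantity $\theta_iT_r+L_r$ changes by $\Gamma_r(\theta_r-\theta_i)$.

Choose every $\Gamma_r>2B/\Delta$. Then all roads other than $i-1$ and $i$ are strictly dominated for class $i$. Consequently, in a GUE, $z_j\in[0,1]$ is the mass of class $2j$ on road $2j-1$.

**Odd classes.** Moving load from road $2j-2$ to road $2j-1$ increases $u_j$ and leaves $\mathbf z$ unchanged. By (6), class $2j-1$ pays
$$\theta_{2j-1}u_j+\psi_j=(1+\theta_{2j-1})(u_j-\delta F_j)$$
more on road $2j-1$ than on road $2j-2$.

If none of this class used road $2j-1$, then $u_j\le-\varepsilon$. If all of it did, then $u_j\ge\varepsilon$. Since $|\delta F_j|\le\varepsilon^2<\varepsilon$, neither is an equilibrium. The class is therefore indifferent, which gives
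$$u_j=\delta F_j,\qquad\psi_j=-\delta\theta_{2j-1}F_j .\tag{7}$$
For every $\mathbf z\in[0,1]^n$, exactly one split of the odd classes satisfies (7).

**Even classes.** Moving load from road $2j$ to road $2j-1$ increases both $u_j$ and $z_j$. So class $2j$ pays
$$\theta_{2j}u_j+\psi_j-\delta\sum_l(1+\theta_{2l-1})S_{lj}\psi_l$$
more on road $2j-1$ than on road $2j$. By (7), this equals $\delta\Delta\tilde F_j$, where
$$\tilde F_j=F_j+\frac\delta\Delta\sum_l\theta_{2l-1}(1+\theta_{2l-1})S_{lj}F_l .$$
The last term has absolute value at most $2h^2nM^2\delta/\Delta\le\frac18$. Thus (4) and (7) are exactly the GUE conditions.

**Travel time.** By (7), $d_0=z_1+\varepsilon-\delta F_1$. The quantity $\Phi_{\rm T}-\Gamma_1d_0$ is nonnegative and bounded independently of $\Gamma_1$. Choose $\Gamma_1$ last, so that this bound is at most $\varepsilon^2\Gamma_1$. This gives (5). All numbers used have polynomial bit length. ∎

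**Proof of Theorem 3(a).** We reduce from 3-SAT. Given a formula with $N$ clauses, use the following coordinates.

| Coordinate | Component of $\mathbf F$ |
|---|---|
| lock $z_n$ | $t-\frac12$ |
| $v$, for each variable | $\frac12-v+z_n$ |
| its positive literal | $\frac34-v$ |
| its negative literal | $v-\frac14$ |
| each clause | $\frac12-(\text{sum of its literal coordinates})$ |
| output $z_1$ | $N-\frac12+z_n-(\text{sum of all clause coordinates})$ |

Apply Lemma 4 with $\varepsilon=1/(4R)$. The proposed increase takes $t$ from $0$ to $1$.

At $t=0$, condition (4) forces $z_n=1$ and then every $v=0$. This determines the literals and the clauses, and gives $z_1=0$. So the GUE is unique.

At $t=1$, condition (4) forces $z_n=0$. A satisfying assignment yields a $0/1$ solution of (4) with $z_1=1$.

Conversely, suppose a solution has $z_1>0$. The clause coordinates then sum to at least $N-\frac58$, so each is positive. Each clause therefore contains a literal with a positive coordinate. This requires $v\ge\frac58$ for a positive literal and $v\le\frac38$ for a negative one. These literals are thus consistent, and the formula is satisfiable.

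By (5), an unsatisfiable formula gives a ratio of travel times at most $(1+2\varepsilon)/(1-\varepsilon)\le1+1/R$ at every GUE. A satisfiable formula gives a GUE with ratio at least $1/(\varepsilon+2\varepsilon^2)\ge R$. ∎

**Proof of Theorem 3(b).** We reduce from Pure-Circuit, which is PPAD-complete [15, Theorem 2.1]. An instance consists of nodes and gates, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node so that:

- a NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$;
- a PURIFY gate has at least one of its two outputs in $\{0,1\}$, and copies its input to both outputs when that input is in $\{0,1\}$.

Use one coordinate per node, and fix $t=0$. For a NOR gate with inputs $i,j$, give its output the component $z_i+z_j-\frac12$. For a PURIFY gate with input $i$, give its outputs the components $\frac13-z_i$ and $\frac23-z_i$. One of these last two always has absolute value at least $\frac16>\frac18$.

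Reading values in $(0,1)$ as $\bot$, every solution of (4) solves the circuit. ∎

### E. Proofs for Section VI

**Proof of Theorem 4.** Fix the total route flows and the LMPs. They determine all times and signals, so we may treat one O-D pair at a time. Call the used routes with signal $\sigma^k$ *level $k$*. The slopes satisfy $0<s_0\le\dots\le s_K$, so $\varphi$ is convex and strictly increasing.

*Suppose the flows are an equilibrium for identical drivers.* Then there is a number $C$ with $\tau_r+\sigma_r\ge C$ on all routes, with equality on used routes.

Fill the levels in order with drivers of increasing value of time. A driver at level $k$ then has $\theta\in[s_{k-1},s_k]$, so $\sigma^k$ minimizes $\varphi(\sigma)-\theta\sigma$. This driver's cost on a route $r$ is
$$\theta(\tau_r+\sigma_r)+\big(\varphi(\sigma_r)-\theta\sigma_r\big).$$
The assigned route minimizes both terms. The assignment is therefore an equilibrium under the tariff.

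*Conversely, take an equilibrium under the tariff.* Routes in one level have the same price, and hence the same time $T^k$. Higher levels cost more, so $T^1>\dots>T^K$.

If drivers with values of time $\theta$ and $\theta'$ use levels $k<k'$ respectively, then
$$\theta(T^k-T^{k'})\le\varphi(\sigma^{k'})-\varphi(\sigma^k)\le\theta'(T^k-T^{k'}).$$
So drivers are sorted by value of time. In particular, level $k$ contains drivers with value $\theta_k^-$, and level $k+1$ contains drivers with value $\theta_k^+$. Hence
$$\theta_k^-(T^k-T^{k+1})\le s_k(\sigma^{k+1}-\sigma^k)\le\theta_k^+(T^k-T^{k+1}).$$

If $T^k+\sigma^k<T^{k+1}+\sigma^{k+1}$, then $s_k=\theta^+_k$ and the right inequality fails. If $T^k+\sigma^k>T^{k+1}+\sigma^{k+1}$, then $s_k=\theta_k^-$ and the left inequality fails. Therefore $T^k+\sigma^k$ equals a constant $C$, and $s_k=\theta_k^-$ for $1\le k<K$.

It remains to treat an arbitrary route $r$. Suppose $\sigma^k\le\sigma_r\le\sigma^{k+1}$ with $1\le k\le K$. Some driver at level $k$ has value of time $s_k$ and does not prefer $r$. This gives
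$$s_k\tau_r+s_k(\sigma_r-\sigma^k)\ge s_kT^k,$$
that is, $\tau_r+\sigma_r\ge C$. If $\sigma_r<\sigma^1$, the same argument applies to a driver at level 1 with value of time $s_0$. So the flows are an equilibrium for identical drivers. ∎

**Proof of Corollary 1.** By Theorem 4, the equilibrium route flows are those of identical drivers. As in [1, Lemma 2], the KKT conditions identify them with the minimizers of
$$\bar\theta\sum_\ell\int_0^{y_\ell}\tau_\ell(y)\,dy+P(\mathbf d)$$
over the compact set of route flows.

The value of a convex quadratic program is continuous in its right-hand side on the set where that value is finite. The objective above is therefore jointly continuous in the flows and in $t$. So a minimizer exists, and the minimum is continuous in $t$.

The first term is strictly convex in the road flows, so all minimizers have the same road flows. By compactness, these flows are continuous in $t$. They determine $\Phi_{\rm T}$, and $\Phi_{\rm P}$ is the minimum minus the first term. ∎
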